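\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Faster algorithms for $p$-dispersion in a 2D PF]{Faster algorithms and lower bounds for $p$-dispersion problems in a planar Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the choice of $p$ well-spread points among the $n$ points of a 2D Pareto Front (PF), where separation is measured by a power $\alpha>0$ of an $\ell_m$ distance. Dupin solved three variants of this problem by dynamic programming. We lower all three running times, in the real RAM model.
Max-Sum-min $p$-dispersion goes from $O(pn^3)$ to $O(pn^2)$ time. The exponent of $n$ is conditionally optimal: already on a line with $\alpha=1$, a word RAM algorithm running in $p^{O(1)}n^{2-\eps}$ time would decide the satisfiability of Boolean formulas exponentially faster than exhaustive search.
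Max-Sum-Neighbor $p$-dispersion goes from $O(pn^2)$ to $O(pn^{4/3+\eps})$ expected time for all fixed rational $\alpha$ and $m$, and to $O(pn\log^2 n)$ expected time if moreover $\alpha=1$ and $m\ge1$, which covers the Euclidean distance.
Max-min $p$-dispersion goes from $O(pn\log n)$ to $O(n\log p)$ time on unsorted input. This is optimal for algebraic decision trees when $p$ lies between a large constant and $n/2$.
\end{abstract}

\maketitle

\section{Introduction}

A bi-objective optimization problem usually has far more efficient solutions than a decision maker can examine, or than an evolutionary algorithm can keep in its archive. One then extracts $p$ representatives from the $n$ points of the Pareto Front (PF). Dispersion problems ask that these representatives be far from each other.

Dupin \cite{Dupin} studied such problems in a two-dimensional (2D) PF and gave dynamic programming (DP) algorithms for three objectives. The Max-min objective is the smallest distance between two selected points. The Max-Sum-Neighbor objective adds the distances between consecutive selected points. The Max-Sum-min objective adds the distances from each selected point to the nearest other one. His running times are $O(pn\log n)$, $O(pn^2)$ and $O(pn^3)$, respectively. He asked whether the factor $p$ can be removed, and whether the additivity of distances gives a faster Max-Sum-min algorithm on a line (the 1D case).

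This paper improves the three bounds. For Max-min, the factor $p\log n$ becomes $\log p$. For Max-Sum-Neighbor, the dependence on $n$ becomes subquadratic for all rational parameters, and almost linear for the usual distances. For Max-Sum-min, it becomes quadratic. We also prove that this last exponent cannot be lowered by any algorithm polynomial in $p$, even in 1D, unless formula satisfiability admits an exponential speed-up.

Section 2 defines the problems, and Section 3 compares our bounds with earlier ones. Section 4 collects the tools. Sections 5, 6 and 7 give the algorithms for Max-Sum-Neighbor, Max-min and Max-Sum-min. Section 8 proves the conditional lower bound. Section 9 discusses the scope of the results, and Section 10 concludes.

\section{Problem statement}

For $y,z\in\RR^2$, write $y\prec z$ if $y^1<z^1$ and $y^2>z^2$. A \emph{2D PF} is a set $E$ of $n$ points totally ordered by $\prec$. It is given explicitly, in arbitrary order. It is \emph{re-indexed} when its points are numbered $x_1\prec\dots\prec x_n$, which takes $O(n\log n)$ time.

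Fix $\alpha>0$ and $0<m\le\infty$. Let $\|v\|_m=(|v^1|^m+|v^2|^m)^{1/m}$ and $\|v\|_\infty=\max(|v^1|,|v^2|)$. Put
\[
d(y,z)=\|y-z\|_m^\alpha,\qquad d_{i,j}=d(x_i,x_j).
\]
Aligned fronts give the 1D case. Let $2\le p\le n$. A selection $i_1<\dots<i_p$ has the \emph{gaps} $g_k=d_{i_k,i_{k+1}}$, and the three problems maximize
\begin{align*}
\text{Max-min (Mm):}&\quad \min_{1\le k<p} g_k,\\
\text{Max-Sum-Neighbor (MSN):}&\quad g_1+\dots+g_{p-1},\\
\text{Max-Sum-min (MSm):}&\quad g_1+\sum_{k=2}^{p-1}\min(g_{k-1},g_k)+g_{p-1}.
\end{align*}
These formulas agree with the descriptions in Section 1 because of the following lemma.

\begin{lemma}[{\cite[Lemma 2 and Proposition 2]{Dupin}}]\label{mono}
In a re-indexed 2D PF, $j\le j'<i'\le i$ implies $d_{j',i'}\le d_{j,i}$. Each of the three problems has an optimal selection with $i_1=1$ and $i_p=n$.
\end{lemma}

As in \cite{Dupin}, computing a distance and adding or comparing two reals take constant time. The Mm and MSm algorithms need nothing else. For MSN, we assume that $\alpha$ is rational and that $m$ is rational or infinite. We then use the usual real RAM of computational geometry, where an operation on $O(1)$ semi-algebraic objects of constant description complexity takes constant time. We call such objects \emph{simple}. Expectations refer only to the random choices of the algorithms, whose answers are always exact. Logarithms are binary.

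\section{Related works}

\subsection{Complexity results for $p$-dispersion problems}
Max-min dispersion is NP-hard in the plane and is solvable by DP in 1D \cite{WangKuo}. In 1D, it takes $O(n)$ time after sorting \cite{Akagi}. Without sorting, Araki and Nakano \cite{ArakiNakano} obtain a time linear in $n$, with a factor exponential in $p$. Emmerich, Pereverdieva and Deutz \cite{EPD} mention the use of sorted matrices for the 1D problem, and Emmerich \cite{Emmerich} treats Max-min and a related diversity measure on $\ell_1$ fronts by DP. For MSN and MSm, we know of no exact algorithm faster than those of \cite{Dupin}.

\subsection{Selecting points in PFs}
The work closest to our Section 6 is that of Cabello \cite{Cabello} on the discrete $p$-center problem. He gives an $O(n\log n)$ algorithm, which transfers directly to Mm and serves as our base case. He also gives an $O(n\log p+n\log\log n)$ algorithm, which combines groups of points with parametric search and does not require the front to be extracted beforehand. We use the same two ideas, and a recursion avoids the $\log\log n$ term.

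\subsection{Conditional lower bounds}
Following Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW} and Abboud and Bringmann \cite{AB}, we base our lower bound on the satisfiability of general formulas.

\begin{definition}
The \emph{Formula-SAT hypothesis} states that there is no $\delta>0$ for which the satisfiability of formulas over $\wedge,\vee,\neg$ with $N$ variables and $\sigma$ leaves can be decided in $\sigma^{O(1)}2^{(1-\delta)N}$ time.
\end{definition}

It is implied by the NC-SETH of \cite{AHVW}, since a circuit of bounded fan-in and polylogarithmic depth unfolds into a formula of size $2^{o(N)}$. The choice of hypothesis matters. The 3SUM hypothesis has been refuted \cite{AV}, and subexponential algorithms have been reported for CNF formulas of bounded width (see \cite{AfterETH}). We know of no refutation of the Formula-SAT hypothesis.

\subsection{Summary of contributions}
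Table \ref{tab} lists the running times. The memory bounds are the best ones obtained in \cite{Dupin}: $O(n)$ for Mm and MSN, and $O(n^2)$ for MSm.

\begin{table}[ht]
\caption{Running times in a 2D PF. A star marks an expected time. The MSN bounds assume rational parameters or $m=\infty$. The lower bounds hold in 1D; the one for MSm is conditional and has $\alpha=1$.}\label{tab}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Dupin \cite{Dupin} & This paper & Lower bound\\
\hline
MSN, $\alpha\ge m\ge1$ & $O(pn^2)$ & $O(pn\log n)$ & \\
MSN, $\alpha=1$, $m\ge1$ & $O(pn^2)$ & $O(pn\log^2n)^*$ & \\
MSN, all $\alpha,m$ & $O(pn^2)$ & $O(pn^{4/3+\eps})^*$ & \\
Mm & $O(pn\log n)$ & $O(n\log p)$ & $\Omega(n\log p)$, Proposition \ref{adt}\\
MSm & $O(pn^3)$ & $O(pn^2)$ & no $p^{O(1)}n^{2-\eps}$, Theorem \ref{thLB}\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}

The first lemma is the classical greedy argument, also used in \cite{Dupin}. Let $X$ be a 2D PF and $\lambda\ge0$. The \emph{greedy sequence} for $\lambda$ starts with the first point $e_1$ of $X$. Then $e_{j+1}$ is the first point $y\succ e_j$ with $d(e_j,y)\ge\lambda$, if there is one.

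\begin{lemma}\label{greedy}
If points $y_1\prec\dots\prec y_j$ of $X$ have all gaps $\ge\lambda$, then $e_j$ exists and $e_j\preceq y_j$. The same holds if $\ge\lambda$ is replaced by $>\lambda$ both here and in the greedy sequence.
\end{lemma}

\begin{proof}
We have $e_1\preceq y_1$. If $e_i\preceq y_i$, then $d(e_i,y_{i+1})\ge d(y_i,y_{i+1})$ by Lemma \ref{mono}, so $y_{i+1}$ is a candidate for $e_{i+1}$.
\end{proof}

The second lemma is Hirschberg's method for saving memory \cite{Hirschberg}, which \cite{Dupin} also applies. Let $\kappa\in\{1,2\}$. Consider the maximization of $\sum_{k=1}^{p-\kappa}c(i_k,\dots,i_{k+\kappa})$ over $1\le i_1<\dots<i_p\le n$, where the first $\kappa$ and the last $\kappa$ indexes are prescribed. A \emph{state} is an increasing $\kappa$-tuple of indexes. A \emph{DP step} takes the best value of every state after $k$ terms. It returns the best values after $k+1$ terms, with the corresponding predecessors.

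\begin{lemma}\label{space}
Suppose that a DP step on any $\nu$ consecutive indexes takes (expected) time $\tau(\nu)$ and space $O(\nu^\kappa)$, where $\tau(\nu)/\nu$ is nondecreasing. Then an optimal selection is found in (expected) time $O(p\,\tau(n))$ and space $O(n^\kappa)$.
\end{lemma}

\begin{proof}
Run the DP, keeping only the current table. From the middle step on, store with each state the middle state of its best path. This yields the middle state of an optimal solution. Prescribe it, and solve the two halves recursively. A subproblem at depth $i$ has at most $\lceil p/2^i\rceil$ terms. Each index lies in the range of at most three subproblems of that depth. Depth $i$ therefore costs $O(\lceil p/2^i\rceil\tau(n))$, and we sum over $i\le\lceil\log p\rceil$.
\end{proof}

We also use the following published results.
\begin{itemize}
\item[(T1)] If a matrix with $\nu$ rows and columns in total satisfies $W_{j,i'}+W_{j',i}\ge W_{j,i}+W_{j',i'}$ for $j<j'$ and $i<i'$, then all its column maxima are found in $O(\nu)$ time \cite{SMAWK}.
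\item[(T2)] In a $\nu\times\nu$ matrix whose rows are nondecreasing and whose columns are nonincreasing, the entry of any given rank is found in $O(\nu)$ time \cite{FJ}.
\item[(T3)] Let $f_0,\dots,f_s$ be simple convex functions on $\RR^2$, where $f_0$ tends to $+\infty$ at infinity. A minimizer $v$ of $\max_if_i$ is found in $O(s)$ expected time and $O(s)$ space. One also obtains a subfamily, made of $f_0$ and at most three other functions, whose maximum has the same minimum value, attained at $v$. This is LP-type optimization \cite{MSW}.
\item[(T4)] Given $r$ simple continuous functions on $\RR^2$, one can divide the plane in $O(r^{2+\eps})$ time into $O(r^{2+\eps})$ simple cells, each labelled with a function that is maximal on it. A point is then located in $O(\log r)$ time \cite{ASS,SA}. As usual, degeneracies are handled by symbolic perturbation.
\item[(T5)] Draw $\rho$ random points from a set of $r$ points in $\RR^3$. With probability at least $1/2$, every simple set that avoids the sample contains $O(r\log\rho/\rho)$ of the $r$ points \cite{HW}.
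\end{itemize}

\section{$p$-dispersion-MSN is subquadratic in $n$ in a 2D PF}

MSN has the form of Lemma \ref{space}, with $\kappa=1$ and $c(j,i)=d_{j,i}$. Its DP step computes $\max_{j<i}(w_j+d_{j,i})$ for all $i$, from given values $w_j$. Split the index range into two halves, and treat each half recursively. The pairs with $j$ in the left half and $i$ in the right half remain. After discarding the values $w_j=-\infty$, they form the following problem.

\begin{definition}
An instance of the \emph{farthest-site problem} is a 2D PF of $\nu$ points, divided into \emph{sites} $a$ with weights $w_a$ and \emph{queries} $z$, where every site precedes every query. For each query, one must find $F(z)=\max_a(w_a+d(a,z))$ and a site attaining it.
\end{definition}

\begin{prop}\label{monge}
If $\alpha\ge m\ge1$, or if $m=\infty$ and $\alpha\ge1$, the farthest-site problem is solvable in $O(\nu)$ time.
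\end{prop}

\begin{proof}
Let $\varphi$ be convex and nondecreasing. If $t_2,t_3\in[t_1,t_4]$ and $t_1+t_4\ge t_2+t_3$, then $\varphi(t_1)+\varphi(t_4)\ge\varphi(t_2)+\varphi(t_3)$. Let $j<j'<i<i'$. In each coordinate, the absolute differences for the pairs $(j',i),(j,i),(j',i'),(j,i')$ satisfy these conditions. Apply $t\mapsto t^m$, add the two coordinates, and apply $t\mapsto t^{\alpha/m}$. This gives $d_{j,i'}+d_{j',i}\ge d_{j,i}+d_{j',i'}$, so (T1) applies to $W_{j,i}=w_j+d_{j,i}$. For $m=\infty$, treat each coordinate separately with $t\mapsto t^\alpha$, and keep the better answer.
\end{proof}

This inequality fails for the Euclidean distance with $\alpha=1$. In that case $F$ describes an additively weighted farthest-site Voronoi diagram, and such diagrams are known to be tree-like \cite{MMR}. The next proof exploits this structure through the dual norm, without building the diagram.

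\begin{prop}\label{norm}
If $\alpha=1$ and $1<m<\infty$, the farthest-site problem is solvable in $O(\nu\log\nu)$ expected time and $O(\nu)$ space.
\end{prop}

\begin{proof}
Let $\Gamma$ be the unit circle of the dual norm. It is a strictly convex closed curve, and $\|v\|_m=\max_{u\in\Gamma}\ip uv$. Hence
\[
F(z)=\max_{u\in\Gamma}\bigl(\ip uz+h(u)\bigr),\qquad h(u)=\max_a\bigl(w_a-\ip ua\bigr).
\]
Two of the functions defining $h$ agree on a line, so at no more than two points of $\Gamma$. Thus $h$ consists of $O(\nu)$ closed arcs with disjoint interiors, each belonging to one site, and it is computed in $O(\nu\log\nu)$ time \cite{SA}.

For a list $L$ of $s$ such arcs in cyclic order, let $F_L(z)$ be the maximum of $\ip uz+h(u)$ over these arcs. We evaluate $F_L$ at a set of queries recursively, using enumeration when $s<8$.

\emph{A central point.} Divide $L$ into four consecutive groups of at least $\lfloor s/4\rfloor$ arcs. The starting points of the groups form a convex quadrilateral. Let $c$ be the intersection of its diagonals. A closed half-plane containing $c$ contains an endpoint of each diagonal, and it meets $\Gamma$ in a connected set. It therefore contains a whole group.

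\emph{Cutting $\Gamma$.} Find a minimizer $v$ of $F_L(v)-\ip cv$ by (T3). Here each arc gives one function, and $f_0$ is the maximum of the functions of the first arcs of the four groups. It tends to infinity because $c$ is interior to the quadrilateral. By optimality, $c$ is a subgradient of $F_L$ at $v$. So $c$ lies in the convex hull of a set $V$ of two or three points $u$ of the arcs, each satisfying
\[
\ip uv+h(u)=F_L(v).
\]
Such a set is computed in constant time from the subfamily given by (T3).

Each component of $\Gamma\setminus V$ lies strictly on one side of a line through two points of $V$. The opposite closed half-plane contains $V$, hence $c$, hence a whole group. So the arcs of $L$ meeting a given component form a sublist of size at most $s-\lfloor s/4\rfloor$. The two or three sublists have total size at most $s+3$.

\emph{Routing a query $z$.} Let $u_0\in V$ maximize $\ip u{z-v}$, and let $\mu$ be this maximum. If $u$ lies on an arc of $L$ and $\ip u{z-v}\le\mu$, then
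\[
\ip uz+h(u)\le F_L(v)+\mu=\ip{u_0}z+h(u_0).
\]
Only the points of $K=\{u\in\Gamma:\ip u{z-v}>\mu\}$ can thus beat $u_0$. The set $K$ is connected and avoids $V$, so it lies in one component of $\Gamma\setminus V$. We record the candidate $u_0$ with its site. If $K$ is nonempty, we pass $z$ to the sublist of that component alone.

The recursion has depth $O(\log\nu)$. The sum of $\max(s-3,0)$ over the lists does not increase from one level to the next. So each level has total size $O(\nu)$ and takes $O(\nu)$ expected time.
\end{proof}

For the remaining parameters, we apply random sampling in the manner of Clarkson and Shor \cite{CS}, and use envelopes of both sites and queries.

\begin{prop}\label{general}
For rational $\alpha>0$, rational or infinite $m>0$, and any $\eps>0$, the farthest-site problem is solvable in $O(\nu^{4/3+\eps})$ expected time and $O(\nu)$ space.
\end{prop}

\begin{proof}
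The function $d$ is simple and continuous. We may assume that $\eps$ is small.

\emph{Few queries.} We first treat $r$ sites and $q$ queries in $O((q^{2+\eps}+r)\log\nu)$ expected time. Order the sites at random. Suppose that, for each query $z$, the maximum $t_z$ over the first $s$ sites is known. A site $a$ improves some query exactly when
\[
w_a+\max_z\bigl(d(a,z)-t_z\bigr)>0.
\]
Apply (T4) to the $q$ functions $a\mapsto d(a,z)-t_z$, and test the next $s$ sites. Each of them strictly improves a given query with probability at most $1/(s+1)$. So at most $q$ of them pass the test in expectation. Comparing these with all queries takes $O(q^2)$ expected time. We have doubled $s$, and $O(\log\nu)$ rounds suffice.

\emph{Reduction to few queries.} Let $\rho$ be a large constant. Sample $\rho$ of the $r$ sites, and apply (T4) to their functions $z\mapsto w_a+d(a,z)$. A site \emph{conflicts} with a cell if its function is strictly above the label of the cell somewhere on that cell. The conflicting pairs $(a,w_a)$ form a simple subset of $\RR^3$ that avoids the sample. By (T5), after $O(1)$ expected trials every cell has $O(r\log\rho/\rho)$ conflicts. The answer to a query is either the label of its cell or a conflicting site. Split the queries of each cell into groups of size at most $\lceil q/\rho^2\rceil$.

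For $\rho$ large enough, this gives at most $\rho^{2+2\eps}$ subproblems, each with at most $r/\rho^{1-\eps}$ sites and $\lceil q/\rho^2\rceil$ queries. It takes $O(r+q)$ expected time. Recurse to depth $\lceil\frac13\log_\rho\nu\rceil$. There are then $O(\nu^{2/3+\eps})$ subproblems, each with at most $\nu^{2/3+\eps/3}$ sites and $\lceil\nu^{1/3}\rceil$ queries. The first part solves each of them in $O(\nu^{2/3+\eps})$ expected time and space. The bounds on the work at the earlier levels grow geometrically, so the total time is $O(\nu^{4/3+2\eps})$. A depth-first execution uses $O(\nu)$ space. It remains to rescale $\eps$.
\end{proof}

\begin{theorem}\label{thMSN}
Let $\alpha>0$ be rational, and let $m>0$ be rational or infinite. In a 2D PF, $p$-dispersion-MSN is solvable in $O(n)$ space and
\begin{itemize}
\item[(a)] $O(pn\log n)$ time if $\alpha\ge m\ge1$, or if $m=\infty$ and $\alpha\ge1$;
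\item[(b)] $O(pn\log^2n)$ expected time if $\alpha=1$ and $m\ge1$;
\item[(c)] $O(pn^{4/3+\eps})$ expected time in all cases, for any fixed $\eps>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Re-index $E$, and prescribe $i_1=1$ and $i_p=n$ by Lemma \ref{mono}. A DP step on $\nu$ indexes consists of $O(\log\nu)$ levels of farthest-site problems, of total size at most $\nu$ per level. Apply Propositions \ref{monge}, \ref{norm} and \ref{general}, and then Lemma \ref{space}. The cases $m=1$ and $m=\infty$ of (b) are covered by (a).
\end{proof}

\section{$p$-dispersion-Mm is solvable in $O(n\log p)$ time in a 2D PF}

For $X\subseteq E$ and $2\le k\le p$, let $\opt_k(X)$ be the optimal value of $k$-dispersion-Mm in $X$. Put $\opt_k(X)=0$ if $|X|<k$.

We cannot afford to sort $X$. Instead, we cut it into blocks and find the blocks that contain the greedy solution for the unknown optimal value. The next proposition does this with smaller instances of the same problem.

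\begin{prop}\label{locate}
Let $\lambda=\opt_k(X)>0$, and let $e_1,\dots,e_k$ begin the greedy sequence of $X$ for $\lambda$. Let $2\le j\le k$, and let $Y\subseteq X$ contain $e_1,\dots,e_{j-1}$. For $b\in X$, put $Y_b=\{y\in Y:y\prec b\}\cup\{b\}$. Then
\[
e_j\preceq b\iff\opt_j(Y_b)\ge\lambda .
\]
\end{prop}

\begin{proof}
If $e_j\preceq b$, the points $e_1,\dots,e_{j-1},b$ lie in $Y_b$, and their gaps are at least $\lambda$ by Lemma \ref{mono}. Conversely, suppose that $y_1\prec\dots\prec y_j$ in $Y_b$ have gaps at least $\lambda$. Then Lemma \ref{greedy} gives $e_j\preceq y_j\preceq b$.
\end{proof}

Let $B$ be the power of two with $16p^3\le B<32p^3$. It is the same in all recursive calls.

\medskip
\noindent\textbf{Algorithm 1: \textsc{Solve}$(X,k)$}, which returns $\opt_k(X)$ and an optimal selection.
\begin{enumerate}
\item Let $\nu=|X|$. If $\nu<k$, return $0$. If $\nu\le B^2$, sort $X$ and solve the problem by binary search among its distances.
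\item By repeated median selection, cut $X$ into $B$ consecutive blocks of at most $\lceil\nu/B\rceil$ points. Let $b_1\prec\dots\prec b_B$ be their last points. Let $Y$ be the first block.
\item For $j=2,\dots,k$, find by binary search the least $l$ with $e_j\preceq b_l$, and add block $l$ to $Y$. To test a value $l$, compute $\mu=\textsc{Solve}(Y_{b_l},j)$ and decide whether $\opt_k(X)>\mu$.
\item Return \textsc{Solve}$(Y,k)$.
\end{enumerate}

\begin{theorem}\label{thMm}
For all $\alpha>0$ and $0<m\le\infty$, $p$-dispersion-Mm is solvable in an unsorted 2D PF in $O(n\log p)$ deterministic time and $O(n)$ space.
\end{theorem}

\begin{proof}
By Proposition \ref{locate}, $e_j\preceq b_l$ holds exactly when $\opt_k(X)>\mu$ is false. So the final set $Y$ contains the optimal selection $e_1,\dots,e_k$. Correctness follows by induction on $\nu$.

In step 1, the matrix with entries $d_{i,j}$ for $i<j$ and $0$ otherwise satisfies (T2). A binary search on the rank of $\opt_k(X)$ makes $O(\log\nu)$ selections and greedy scans, as in \cite{Cabello}. This takes $O(\nu\log\nu)=O(\nu\log p)$ time. Step 2 also takes $O(\nu\log p)$ time.

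By Lemma \ref{greedy}, $\opt_k(X)>\mu$ holds exactly when the strict greedy sequence for $\mu$ has at least $k$ points. Given its current point $e$, the condition ``$y\succ e$ and $d(e,y)>\mu$'' is monotone in $y$. The next point is thus found by a binary search among the $b_l$ and a scan of one block. As $\nu>B^2$, one decision costs $O(p\nu/B)$. There are at most $p\log B$ decisions, so together they cost $O(\nu)$.

There are at most $p\log B$ recursive calls, each on at most $2p\nu/B$ points. Their total size is at most
\[
\frac{2p^2\log B}{B}\,\nu\le\frac{5+3\log p}{8p}\,\nu\le\frac\nu2 .
\]
Hence all the calls made from \textsc{Solve}$(E,p)$ have total size at most $2n$. Both bounds follow.
\end{proof}

A standard component count gives the matching lower bound.

\begin{prop}\label{adt}
For each fixed degree, there is a constant $p_0$ such that, for $p_0\le p\le n/2$, every algebraic decision tree of that degree deciding whether $\opt_p\ge1$ for $n$ unsorted distinct reals has depth $\Omega(n\log p)$.
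\end{prop}

\begin{proof}
Fix $p-1$ \emph{anchors} at $3,6,\dots,3(p-1)$, and let the other $n-p+1$ points vary. The answer is no if each of them is at distance less than $1/2$ from an anchor. It is yes if one of them is at distance more than $1$ from all anchors.

For each of the $(p-1)^{n-p+1}$ assignments of points to anchors, choose a no-instance on which no nonzero test polynomial vanishes. The inputs giving the same signs along its path in the tree form an open set. Two assignments cannot lie in the same component of such a set. Otherwise some point would cross the midpoint of two consecutive anchors, and the open set would contain a yes-instance with distinct points. A tree of depth $H$ has $2^{O(H+n)}$ such components \cite{BenOr}. So $H=\Omega(n\log(p-1))-O(n)$.
\end{proof}

\section{$p$-dispersion-MSm is solvable in $O(pn^2)$ time in a 2D PF}

Re-index $E$, and add two artificial indexes $0$ and $n+1$ with $d_{0,i}=d_{i,n+1}=d_{1,n}$. Prescribe $(i_0,i_1)=(0,1)$ and $(i_p,i_{p+1})=(n,n+1)$. The MSm objective becomes $\sum_{k=1}^p\min(d_{i_{k-1},i_k},d_{i_k,i_{k+1}})$, which has the form of Lemma \ref{space} with $\kappa=2$. Its DP step is the Bellman equation of \cite{Dupin}:
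\begin{equation}\label{bell}
C'(i,l)=\max_{j<i}\bigl(C(j,i)+\min(d_{j,i},d_{i,l})\bigr),\qquad i<l.
\end{equation}
There, each entry is computed by enumerating $j$. We compute all the entries with the same $i$ together.

\begin{prop}\label{sweep}
On $\nu$ consecutive indexes, all values \eqref{bell} and their maximizers are computed in $O(\nu^2)$ time.
\end{prop}

\begin{proof}
Fix $i$. By Lemma \ref{mono}, $d_{j,i}$ is nonincreasing in $j$, and $d_{i,l}$ is nondecreasing in $l$. The indexes $j<i$ with $d_{j,i}\ge d_{i,l}$ thus form a prefix $j\le\theta_l$, which may be empty, and $\theta_l$ is nonincreasing in $l$. One scan finds all the $\theta_l$. Then
\[
C'(i,l)=\max\Bigl\{d_{i,l}+\max_{j\le\theta_l}C(j,i),\ \max_{\theta_l<j<i}\bigl(C(j,i)+d_{j,i}\bigr)\Bigr\},
\]
where an empty maximum is $-\infty$. The inner terms are prefix and suffix maxima of two sequences that do not depend on $l$. They are tabulated in $O(\nu)$ time, so each $i$ costs $O(\nu)$.
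\end{proof}

\begin{theorem}\label{thMSm}
For all $\alpha>0$ and $0<m\le\infty$, $p$-dispersion-MSm is solvable in a 2D PF, and hence in 1D, in $O(pn^2)$ deterministic time and $O(n^2)$ space.
\end{theorem}

\begin{proof}
Lemma \ref{mono} justifies prescribing $x_1$ and $x_n$. Apply Proposition \ref{sweep} and Lemma \ref{space}.
\end{proof}

\section{$p$-dispersion-MSm is conditionally quadratic in $n$, even in 1D}

In this section, the points are integers and $\alpha=1$. The MSm objective penalizes changes between successive gaps, so good selections stay close to an arithmetic progression $a+tb$. The pair $(a,b)$ holds about $2\log n$ bits, and we let it encode a truth assignment. Small deviations from the progression will evaluate a formula on this assignment.

Write $\Delta_tu=u_{t-1}-2u_t+u_{t+1}$.

\begin{definition}
A \emph{layered system} consists of sets $A_0,\dots,A_T\subseteq\ZZ\cap[-U,U]$, with integers $T\ge3$ and $U\ge1$, and of integers $c_1,\dots,c_{T-1}\ge0$. We require that $|\Delta_tu|\ge c_t$ for all $u\in A_0\times\dots\times A_T$ and all $t$. Such a sequence $u$ is \emph{tight} if $|\Delta_tu|=c_t$ for all $t$.
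\end{definition}

\begin{prop}\label{layers}
The existence of a tight sequence is decided by solving at most $|A_0||A_1||A_{T-1}||A_T|$ instances of 1D MSm. Each has $p=T+1$, at most $(T+1)(2U+1)$ points, and integer coordinates of magnitude $O(T^2U)$.
\end{prop}

\begin{proof}
We may assume that no layer is empty. Enumerate $u_0,u_1,u_{T-1},u_T$, and reduce these four layers to singletons. Let $G=10(T+1)U$ and
\[
E=\{tG+x:0\le t\le T,\ x\in A_t\}.
\]
Consider a selection $y_0<\dots<y_T$ with gaps $g_1,\dots,g_T$ and MSm value $\Phi$. The identity $2\min(g,g')=g+g'-|g-g'|$ gives
\begin{equation}\label{tv}
2\Phi=2(y_T-y_0)+g_1+g_T-\sum_{t=1}^{T-1}|g_{t+1}-g_t| .
\end{equation}
The sum is at least $g_1+g_T-2\min_tg_t$, so $\Phi\le y_T-y_0+\min_tg_t$. A selection with two points from the same layer thus has $\Phi\le TG+4U$. A selection with one point from each layer has $\Phi\ge(T+1)(G-2U)>TG+4U$.

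Every optimal selection is therefore of the form $y_t=tG+u_t$ with $u_t\in A_t$. For these selections, $g_{t+1}-g_t=\Delta_tu$, and the other terms of \eqref{tv} are fixed. So the optimal value determines the minimum of $\sum_t|\Delta_tu|$. This minimum equals $\sum_tc_t$ exactly when there is a tight sequence with the four chosen values.
\end{proof}

Next we draw the classical series-parallel network of a formula on a grid. A \emph{board} of side $k$ is a set of \emph{cells} in $\{0,\dots,k\}^2$, each either free or labelled with a Boolean atom. A \emph{crossing} is a path from $(0,0)$ to $(k,k)$ with steps $(1,0)$ and $(0,1)$. It may visit only free cells and cells whose atom is true.

\begin{lemma}\label{board}
Let $\psi$ be a formula with binary gates $\wedge,\vee$ and $\ell$ leaves, which are atoms. One can build in polynomial time a board of side at most $2(\ell-1)$ that has a crossing exactly when $\psi$ is true.
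\end{lemma}

\begin{proof}
An atom is a single labelled cell, with $k=0$. Suppose that $\psi_1$ and $\psi_2$ have boards of sides $k_1$ and $k_2$.

For $\psi_1\wedge\psi_2$, let $k=k_1+k_2+1$. Place the boards on $[0,k_1]^2$ and $[k_1+1,k]^2$, and add the free cell $(k_1+1,k_1)$. A crossing consists of crossings of both boards, joined by this cell.

For $\psi_1\vee\psi_2$, let $k=k_1+k_2+2$. Place the boards on $[k-k_1,k]\times[0,k_1]$ and $[0,k_2]\times[k-k_2,k]$. Add as free cells all grid points on the boundary of $[0,k]^2$ that are outside these two squares. A path that starts to the right must follow the bottom side to $(k-k_1,0)$. It can leave the first square only at $(k,k_1)$, and it then follows the right side. A path that starts upwards must likewise cross the second board.
\end{proof}

\begin{prop}\label{construct}
Let $\phi$ be a formula with $\sigma$ leaves in which $N\ge2$ variables occur. One can build a layered system that has a tight sequence exactly when $\phi$ is satisfiable. It satisfies
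\[
T=\sigma^{O(1)},\qquad U=\sigma^{O(1)}2^{N/2+O(N/\log N)},
\]
and the layers $A_0,A_1,A_{T-1},A_T$ have $O(T^2)$ elements. The construction takes $\sigma^{O(1)}U$ time.
\end{prop}

\begin{proof}
\emph{Step 1: encoding assignments.}
Let $q_1,\dots,q_s$ be the first primes, with $s$ minimal such that $\sum_i\lfloor2\log q_i\rfloor\ge N$, and let $Q=q_1\cdots q_s$. By minimality, $\log s!\le N$ and $2\log Q\le N+s+2\log q_s$. Hence
\[
s=O(N/\log N),\qquad q_s=O(N),\qquad Q=2^{N/2+O(N/\log N)} .
\]
Divide the variables into $s$ groups, the $i$-th of size at most $\lfloor2\log q_i\rfloor$. Fix a surjection from $(\ZZ/q_i\ZZ)^2$ onto the assignments of group $i$. Every pair $(a,b)\in\ZZ^2$ now encodes an assignment. By the Chinese remainder theorem, every assignment is encoded by a pair with $0\le a,b<Q$.

Push the negations of $\phi$ to the leaves. Each literal is a disjunction of at most $q_s^2$ atoms of the form
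\begin{equation}\label{atom}
(a,b)\equiv(a_0,b_0)\pmod q .
\end{equation}
Apply Lemma \ref{board} to the resulting formula, to get a board of side $k=O(\sigma N^2)$. Rename each cell $(x,y)$ as $(r,h)=(x+y,x-y)$. Then $0\le r\le2k$, $|h|\le k$ and $h\equiv r\pmod2$. Also $h=0$ when $r$ is $0$ or $2k$. A crossing is a sequence of usable cells $(r,h_r)$, for $r=0,\dots,2k$, with $|h_{r+1}-h_r|=1$.

\emph{Step 2: the central layers.}
We first allow infinite layers. Let $M=4k+4$. Divide the times $t=0,\dots,T'$ into consecutive blocks $r=0,\dots,2k$, each of $2k+2$ times. For $t$ in block $r$, let $A_t$ be the set of integers $Mz+h$, with $z\in\ZZ$, such that $(r,h)$ is a cell and
\[
z\equiv a_0+tb_0\pmod q\quad\text{if this cell is labelled with the atom \eqref{atom}.}
\]
For $0<t<T'$, put $c_t=1$ if $t$ is the first or last time of its block, and $c_t=0$ otherwise. These bounds are valid. Indeed, all elements of block $r$ have the parity of $r$, so $\Delta_tu$ is odd whenever $c_t=1$.

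Suppose that $(a,b)$ encodes a satisfying assignment, and let $(h_r)$ be a crossing. Then
\begin{equation}\label{honest}
u_t=M(a+tb)+h_r\qquad(t\text{ in block }r)
\end{equation}
belongs to $A_t$ and is tight.

Conversely, let $u_t=Mz_t+\eta_t$ be tight, where $|\eta_t|\le k$. Then $M|\Delta_tz|\le1+4k<M$, so $\Delta_tz=0$. Hence $z_t=a+tb$ for some integers $a$ and $b$, and $|\Delta_t\eta|=c_t$. Within block $r$, the $\eta_t$ form an arithmetic progression of $2k+2$ integers in $[-k,k]$. They are thus equal to a constant $h_r$. Tightness at the ends of the blocks gives $|h_{r+1}-h_r|=1$. If the cell $(r,h_r)$ carries the atom \eqref{atom}, then $a+tb\equiv a_0+tb_0\pmod q$ at two consecutive times, so the atom is true. Thus $(h_r)$ is a crossing, and $(a,b)$ encodes a satisfying assignment.

\emph{Step 3: thinning the ends.}
The outer layers are still too large for Proposition \ref{layers}. We add layers that become sparser and sparser, in such a way that every tight sequence extends through them.

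Let $Q\le2^J<2Q$. For $0\le i\le2J+1$, define integers $\mu_i$ and $\xi_i$ by
\[
\mu_i=M2^{\lfloor i/2\rfloor},\qquad \xi_0=\xi_1=0,\qquad \Delta_i\xi=\mu_{i-1}/2\quad(1\le i\le2J).
\]
Write $v_i=u_{T'-1+i}$. The last block has $h=0$, so $v_i\in\xi_i+\mu_i\ZZ$ already holds for $i=0,1$. For $2\le i\le2J+1$, add the layer $A_{T'-1+i}=\xi_i+\mu_i\ZZ$.

Let $1\le i\le2J$. Since $\mu_{i-1}$ divides $\mu_i$ and $\mu_{i+1}$, every sequence through these layers satisfies
\[
\Delta_iv\equiv\mu_{i-1}/2\pmod{\mu_{i-1}} .
\]
So $c_{T'-1+i}=\mu_{i-1}/2$ is a valid bound. Given $v_{i-1}$ and $v_i$, it is attained by the two values
\[
v_{i+1}=2v_i-v_{i-1}\pm\mu_{i-1}/2 .
\]
Both are congruent to $\xi_{i+1}$ modulo $\mu_{i-1}$, and they differ by $\mu_{i-1}$. As $\mu_{i+1}=2\mu_{i-1}$, one of them lies in $\xi_{i+1}+\mu_{i+1}\ZZ$. Every tight sequence therefore has a tight extension to the right. Add the mirror layers on the left, with $v_i=u_{1-i}$. There are now $T+1$ layers, where $T=T'+4J=\sigma^{O(1)}$.

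\emph{Step 4: truncation.}
Consider the extension of \eqref{honest} with $0\le a,b<Q$. The quantities $|u_0|$, $|u_1-u_0|$ and all $|\Delta_tu|$ are at most $MQ$. So all its terms are bounded by $U=(T+1)^2MQ$ in absolute value. Intersect every layer with $[-U,U]$, and renumber the layers from $0$ to $T$. This keeps a tight sequence if $\phi$ is satisfiable, and it creates no new one. The two outermost layers on each side are residue classes modulo $M2^J\ge MQ$. They keep at most $2(T+1)^2+1$ elements.
\end{proof}

\begin{theorem}\label{thLB}
Suppose that, for some $0<\eps\le1$, $p$-dispersion-MSm with $\alpha=1$ is solvable on $n$ integers in $p^{O(1)}n^{2-\eps}$ time on a word RAM. Then the satisfiability of formulas with $N$ variables and $\sigma$ leaves is decidable in
\[
\sigma^{O(1)}\,2^{(1-\eps/2)N+O(N/\log N)}
\]
time, and the Formula-SAT hypothesis is false.
\end{theorem}

\begin{proof}
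Propositions \ref{construct} and \ref{layers} give $O(T^8)=\sigma^{O(1)}$ instances. Each has $p=\sigma^{O(1)}$ and $n\le\sigma^{O(1)}2^{N/2+O(N/\log N)}$. The coordinates have $O(N+\log\sigma)$ bits, so a word operation costs $\sigma^{O(1)}$. Building and solving these instances takes the stated time.
\end{proof}

\section{Discussions}

\subsection{1D versus 2D PF}
Theorems \ref{thMSm} and \ref{thLB} address the question of \cite{Dupin} about MSm on a line. The cubic bound can indeed be improved, but the improvement does not need additive distances. Under the Formula-SAT hypothesis, additivity gives no further gain in the exponent of $n$ for algorithms polynomial in $p$. When the formula has size polynomial in $N$, the instances of Section 8 have $p=(\log n)^{O(1)}$. The reduction thus concerns the range $p\ll n$ of the applications. It does need $p$ to grow, and it says nothing about a fixed $p$.

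\subsection{Scope of the algorithms}
Theorems \ref{thMm} and \ref{thMSm} use only the total order and the monotonicity in Lemma \ref{mono}. They therefore also hold for coordinatewise monotone chains in any fixed dimension. Parts (b) and (c) of Theorem \ref{thMSN} rely on planar geometry and on exact algebraic operations. We have not studied their bit complexity or their speed in practice. For Mm on a line that is already sorted, the $O(n)$ algorithm of \cite{Akagi} remains asymptotically faster than ours when $p$ grows.

\section{Conclusion and perspectives}

The three DP bounds of \cite{Dupin} have been improved without increasing the memory. Max-min $p$-dispersion takes $O(n\log p)$ time, with a matching algebraic decision tree bound for $p_0\le p\le n/2$. Max-Sum-min $p$-dispersion takes $O(pn^2)$ time, and the Formula-SAT hypothesis excludes $p^{O(1)}n^{2-\eps}$ already in 1D with $\alpha=1$. Max-Sum-Neighbor $p$-dispersion takes $O(pn\log^2n)$ expected time for the Euclidean distance, and $O(pn^{4/3+\eps})$ expected time for all rational parameters.

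We leave three questions open. Can the factor $p$ be removed from Theorems \ref{thMSN} and \ref{thMSm}? Is MSN almost linear in $n$ for every $\alpha$ and $m$? Is MSm in 1D solvable in $f(p)\,n^{2-\eps}$ time for some function $f$?

\end{document}
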